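# Fuzzy Concepts from Finite Diagrams: A Converse to Brunn's Theorem for Polytopes in Several Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which fuzzy concepts in Tull's category of log-concave channels are given exactly by a finite diagram of affine maps, crisp thresholds and uniform noise. A diagram with $d$ noise wires computes the volumes of the $d$-dimensional fibres of a convex polytope. It is therefore piecewise polynomial of degree at most $d$, and its $d$-th root is concave on its support. We prove a converse, in any number of variables and with no loss in $d$. Let $f$ be a positive $C^1$ piecewise polynomial of degree at most $d$ on a neighbourhood of a polytope $D$, with pieces separated by rational hyperplanes. If $f^{1/d}$ is strongly concave, then on all of $D$ the function $f$ is the fibre volume of a single convex polytope in $D\times\mathbb R^d$. Neither the $C^1$ condition nor strong concavity can be relaxed to its plain counterpart, continuity or concavity, even if more noise wires are allowed.

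## 1 Introduction

When is a fuzzy concept just a crisp concept with some of its dimensions hidden? In Gärdenfors' conceptual spaces [9], and their categorical treatment by Bolt et al. [4], a crisp concept is a convex region. One account of graded membership takes it to be the proportion of crisp interpretations under which a point belongs to the concept [8]. Tull [17] instead argues from compositionality that fuzzy concepts should be log-concave functions, and builds a monoidal category $\mathbf{LCon}$ of log-concave channels around them.

This category is defined by an inequality, which does not say which of its morphisms can be built by finite means. The simplest finite means are affine maps, the crisp test $x\geq0$, and uniform random numbers. A concept built from these, using $d$ random numbers, has the form
$$f(x)=\operatorname{vol}_d(P_x),\qquad P_x=\{u\in\mathbb R^d\mid (x,u)\in P\},$$
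for a convex polyhedron $P$. Such a function is piecewise polynomial of degree at most $d$, and by Brunn's theorem $f^{1/d}$ is concave on its support.

In this work we prove a converse. Suppose that $f$ is positive and $C^1$ on a neighbourhood of a polytope $D\subseteq\mathbb R^n$, and piecewise polynomial of degree at most $d$ with rational walls. We show that if $f^{1/d}$ is strongly concave there, then a polytope $P\subseteq D\times\mathbb R^d$ with these fibre volumes exists. In particular this applies to every polynomial of degree at most $d$ which is positive on $D$ and whose $d$-th root has negative definite Hessian on $D$. The number of hidden dimensions does not depend on $n$, on $D$, or on the number of pieces.

The difficulty is exactness. The faces of an approximating polytope produce a great many breaks in its fibre volume. All the unwanted breaks must be cancelled, while the body stays convex and gains no dimensions.

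**Related work.** If curved bodies are allowed then the converse to Brunn's theorem is immediate, by scaling a fixed body by $f^{1/d}$; see Küronya, Lozovanu and Maclean [13, Lemma 1.3]. Likewise log-concave functions are limits of marginals of convex bodies [11]. Projections of polytopes are classical in spline theory [6, 7], and their moments are studied by Kohn, Shapiro and Sturmfels [12]. For projections of a single convex polytope to a line, Shapiro [15] describes the densities of polygons and realises powers of concave piecewise linear functions.

The closest classical question concerns volumes of Minkowski sums. Shephard [16] showed that the Alexandrov–Fenchel inequalities are essentially the only constraints for two bodies, and that this fails for more bodies; see Brändén and Huh [5] and the survey [10]. Our theorem shows that, for nondegenerate forms, the further constraints disappear when Minkowski sums are replaced by the fibres of a polyhedral cone. We know of no earlier result attaining the exact fibre dimension for general $f$ over a prescribed polytope in several variables. The proof borrows Bernstein expansions and integration along rays from spline theory [7], and periodic correctors from homogenisation [1].

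**Structure of article.** We first relate diagrams to polytopes (Section 2). We then write splines as marginals of piecewise linear functions (Section 3), and show that these can be made nearly convex (Section 4). Our main result is Theorem 16 (Section 5). Finally we examine its hypotheses (Section 6) and apply it to concepts and channels (Section 7).

## 2 Polyhedral Concepts

Recall from [17] that a channel sends each point of its domain to a subprobability measure, and that fuzzy concepts are the effects of $\mathbf{LCon}$. Polytopes will always be convex.

**Definition 1 (Polyhedral diagrams).** A *polyhedral diagram* is a finite composite, in sequence and in parallel, of the following morphisms of $\mathbf{LCon}$: affine maps between Euclidean spaces (including copying and discarding), the effect $1_{[0,\infty)}$ on $\mathbb R$, and the uniform state on $[0,1]\subseteq\mathbb R$. Each use of this state is a *noise wire*.

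**Lemma 2.** The effects on $\mathbb R^n$ given by diagrams with $d$ noise wires are precisely the functions $x\mapsto\operatorname{vol}_d(P_x)$, for closed convex polyhedra $P\subseteq\mathbb R^n\times[0,1]^d$.

*Proof.* Consider the channels which send $x$ to the image of Lebesgue measure on such a fibre $P_x$ under $u\mapsto a(x,u)$, with $a$ affine. They include the generators. By Fubini's theorem they are closed under both compositions, with the numbers $d$ adding. Conversely, given $P$, draw $u$ using $d$ noise wires and test each defining inequality on a copy of $(x,u)$. ∎

Rescaling $u$ places any polytope inside $\mathbb R^n\times[0,1]^d$, and changes its fibre volumes by a constant factor.

**Examples 3.**

1. A product of $d$ positive concave piecewise linear functions on a polytope is a fibre volume, the fibres being boxes.
2. Let $g$ be the piecewise linear interpolant of $t^2$ at the integers. Then $\int_{-1/2}^{1/2}g(t+y)\,dy=t^2+\frac14$. So over any polytope $D$, for large $c$, the inequalities $|y|\leq\frac12$ and $\sum_i g(x_i+y)\leq t\leq c$ define polygons of area $c-\frac n4-|x|^2$. Their combinatorial type changes with $x$, but the breaks in the area cancel.

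**Definition 4 (Splines).** A *spline* on an open subset of Euclidean space is a continuous function which is polynomial on each component of the complement of a locally finite family of hyperplanes, its *walls*. It is *rational* if the walls have rational equations; the polynomials may still have real coefficients. A spline of degree at most one is called *PL*.

From now on $d\geq2$ and $k=d-1$. We write $\mathcal S(U)$ for the rational $C^1$ splines of degree at most $d$ on $U$. A function $g$ is *strongly concave* if $g+c|x|^2$ is concave for some $c>0$. We write $\|\cdot\|$ for the maximum norm, which we also use for neighbourhoods, and 'near $K$' means on a neighbourhood of $K$. Inequalities between Hessians hold almost everywhere, with scalars standing for multiples of the identity.

We use three standard facts.

- Integrating a spline over the $j$-dimensional fibres of a polytope gives a piecewise polynomial, of degree at most $j$ higher. Its walls are rational if the given walls and facets are.
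- A PL function on a convex domain is convex iff its normal derivative jumps upwards across every wall.
- A spline $w$ of degree at most $k$ on a triangulation is a linear combination of products of $k$ hat functions, its *Bernstein expansion*. The products which occur are supported in $\operatorname{supp}w$.

## 3 Lifting Splines

We begin by ignoring convexity. Points of $\mathbb R^n\times\mathbb R^k$ are written $z=(x,y)$.

**Definition 5 (Lifts).** A vector $(a,b)\in\mathbb R^n\times\mathbb R^k$, or a hyperplane with this normal, is *slanted* if $b\neq0$. A *lift* is a rational PL function $\phi$ on $\mathbb R^n\times\mathbb R^k$ with slanted walls, which vanishes for large $y$, locally uniformly in $x$. Its *marginal* is
$$M\phi(x)=\int\phi(x,y)\,dy.$$

As the walls are slanted, for each $x$ the gradient of $\phi$ is continuous at $(x,y)$ for almost every $y$. Dominated convergence then gives $M\phi\in\mathcal S(\mathbb R^n)$. The converse holds locally, with control of supports.

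**Lemma 6 (Local lifting).** Let $s\in\mathcal S(U)$, let $K\subseteq U$ be compact, and let $\epsilon>0$. There is a compactly supported lift $\phi$, supported over the $\epsilon$-neighbourhood of $K\cap\operatorname{supp}s$, with $M\phi=s$ near $K$.

*Proof. Step 1: splines supported in a cube.* Let $s\in\mathcal S(\mathbb R^n)$ be supported in a cube $B$. We find a lift of $s$ supported over $B$.

For $X=(x_0,x)$ put $\hat s(X)=x_0^ds(x/x_0)$ if $x_0>0$, and $\hat s(X)=0$ otherwise. This is a $C^1$ function supported in the cone $\hat B$ over $\{1\}\times B$. Take a rational triangulation on whose simplices $s$ is polynomial, and homogenise its hat functions to degree one. For any vector $p$, the derivative $\partial_p\hat s$ is a combination of products $\lambda_1\cdots\lambda_k$ of these, each product supported in $\hat B$. Integrating the lengths of the chords of the box $\prod_l[0,\lambda_l]$ in the direction $(1,\dots,1)$ gives
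$$\lambda_1\cdots\lambda_k=\int_{\mathbb R^{k-1}}\Big(\min_l(\lambda_l-y_l)+\min_ly_l\Big)_+dy',$$
where $y'=(y_1,\dots,y_{k-1})$ and $y_k=0$. Hence $\partial_p\hat s(X)=\int\Psi(X,y')\,dy'$ for a PL function $\Psi$ supported over $\hat B$. Its walls $a\cdot X+b\cdot y'=0$ belong to a finite rational list independent of $p$.

Choose a rational $p$ in the interior of $\hat B$, with $a\cdot p\neq0$ for each nonzero $a$ in this list. Then
$$\phi(x,y',t)=\tfrac12\Psi\big((1,x)-|t|p,\;y'\big)$$
has slanted walls. It has compact support over $B$, since $\hat B+|t|p\subseteq\hat B$. Its marginal is $\int_0^\infty\partial_p\hat s((1,x)-tp)\,dt=s(x)$.

*Step 2: cutting.* We now use induction on $n$, the case $n=0$ being trivial. Fix a rational hyperplane $x_i=c$. We claim that on any relatively compact open subset of $U$ we can write $s=s_-+s_+$ in $\mathcal S$, where $s_+$ vanishes for $x_i\leq c$, $s_-$ vanishes for $x_i\geq c+\epsilon'$, and both are supported within $\epsilon'$ of $\operatorname{supp}s$. Here $\epsilon'>0$ is arbitrary.

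Take a rational triangulation adapted to $s$, of mesh at most a small rational $h$. Choose a rational $v$ close to $e_i$, with $v_i=1$, parallel to none of its walls. Use coordinates $x=x'+tv$ with $x'$ in the hyperplane. Let $w$ be the sum of those terms in the Bernstein expansion of $\partial_vs$ whose supports meet $\{t\leq0\}$, and put
$$\sigma(x',t)=s(x',0)+\int_0^tw(x',u)\,du\quad(t\geq0),\qquad \sigma=s\quad(t\leq0).$$
The first formula also holds for small negative $t$. It defines a $C^1$ function because no wall is parallel to $v$. For $t\geq2h$ we have $\sigma=e(x')$, where $e$ is a rational $C^1$ spline of degree at most $d$ in $n-1$ variables. For $t\geq0$, $\sigma(x',t)$ vanishes unless the segment $x'+[0,2h]v$ meets $\operatorname{supp}s$.

By induction $e=M\phi'$ on the compact set we need, with $\phi'$ supported over a small neighbourhood of $\operatorname{supp}e$. After rescaling and translating $y_1$, we may assume that $\phi'$ is supported in $0<y_1<2h$. Then
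$$s_-=\sigma-\int_{y_1\leq t}\phi'(x',y)\,dy,\qquad s_+=s-s_-$$
have the claimed properties.

*Step 3.* Fix a relatively compact neighbourhood of $K$ in $U$, and cut successively along the hyperplanes of a fine cubical subdivision. On this neighbourhood $s$ becomes a finite sum of splines, each supported in a small cube close to $\operatorname{supp}s$. Keep those whose supports meet $K$. They extend by zero to $\mathbb R^n$ and sum to $s$ near $K$. If the subdivision is fine enough, their cubes lie within $\epsilon$ of $K\cap\operatorname{supp}s$. Apply Step 1 to each. ∎

Next we make this uniform over all scales.

**Definition 7 (Grids).** A *grid* $\mathcal H$ is a finite union of families of hyperplanes $\{\nu\cdot z\in\mathbb Z\}$, with each $\nu$ a nonzero integer vector. It is *slanted* if each $\nu$ is.

The integer translates of finitely many rational hyperplanes lie in a grid. Throughout, $\eta$ tends to zero through the reciprocals of the multiples of a fixed even integer, which we may replace by a multiple finitely often. Note that $\mathcal H\subseteq\eta\mathcal H$. Constants in $O(\cdot)$ may depend on everything except $\eta$.

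Every slanted grid is refined by a $\mathbb Z^{n+k}$-periodic rational triangulation with slanted walls. Indeed, add the families $y_l\in\mathbb Z$ and $x_i+y_1\in\mathbb Z$ to make the cells bounded, and subdivide barycentrically using general rational centres. Each new wall joins the centre of a cell to a simplex of codimension two lying in a slanted hyperplane. That simplex projects to a set of dimension at least $n-1$ in $\mathbb R^n$. So for a general centre the wall projects onto a set of dimension $n$, and is slanted.

**Lemma 8 (Uniform lifting).** For each grid $\mathcal H$ in $\mathbb R^n$ there are a slanted grid $\mathcal H'$ and a constant $C$ such that the following holds for small $\eta$. Let $K$ be compact, and let $s\in\mathcal S$ be defined on its $3\eta$-neighbourhood, with walls in $\eta\mathcal H$ and $|s|\leq\gamma$. Then $s=M\phi$ near $K$ for a lift $\phi$ with walls in $\eta\mathcal H'$ and
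$$|\phi|\leq C\gamma,\qquad|\nabla\phi|\leq C\gamma/\eta.$$
It is supported in $\|y\|<1$, over the $C\eta$-neighbourhood of $\operatorname{supp}s$.

*Proof.* First take $\eta=\gamma=1$, and allow support in $\|y\|\leq C$. Colour the cubes $\alpha+[0,1]^n$ meeting $K$ by the class of $\alpha\in\mathbb Z^n$ modulo $3$. Write $B^\epsilon$ for the open $\epsilon$-neighbourhood of a cube $B$, and fix $\frac13>\epsilon_0>\epsilon_1>\dots>\epsilon_{3^n}>0$.

We subtract marginals from $s$ one colour at a time. After $j$ steps, the remainder will vanish on the union $Z_j$ of the sets $B^{\epsilon_j}$ for cubes of the first $j$ colours. It will also have a bound and a grid $\mathcal H_j$ of walls, both independent of $s$ and $K$.

Let $B$ have colour $j+1$. The elements of $\mathcal S(B^1)$ with walls in $\mathcal H_j$ which vanish on $Z_j\cap B^1$ form a finite-dimensional space. Up to integer translation only finitely many such spaces occur. Apply Lemma 6 to a basis of each, with compact set $\overline{B^{1/3}}$ and $\epsilon<\epsilon_j-\epsilon_{j+1}$, and extend linearly. This gives a lift which agrees in marginal with the remainder on $B^{1/3}$. It is supported over $B^{2/3}$, and vanishes over the $\epsilon_{j+1}$-neighbourhoods of the earlier cubes. The sets $B^1$ of one colour are disjoint, so we may subtract all these marginals at once. This completes the step.

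The sum $\phi_0$ of all the lifts used is a combination, with bounded coefficients and bounded overlap, of integer translates of finitely many fixed lifts. By linearity it vanishes at distance more than $C$ from $\operatorname{supp}s$.

In general, apply this to $s(\eta x)/\gamma$ and put
$$\phi(x,y)=2^k\gamma\sum_{m\in\{1,\dots,1/(2\eta)\}^k}\phi_0(x/\eta,\;y/\eta-m).$$
The marginal is $s$ near $K$, and the terms have bounded overlap. ∎

## 4 Nearly Convex Lifts

Our next goal is to show that a nearly convex spline has a nearly convex lift, with bounds that do not depend on its walls.

**Definition 9.** A $C^1$, piecewise smooth function $r$ is *$\delta$-small* on a set if there
$$|r|\leq\delta,\qquad|\nabla r|\leq\delta,\qquad\nabla^2r\geq-\delta.$$

No upper bound is placed on the Hessian. This allows a small function to carry all the walls of a convex one.

**Lemma 10 (One-sided smoothing).** Let $g$ be $C^1$ on an open set $U\subseteq\mathbb R^n$, smooth up to the boundary on each cell of a finite hyperplane arrangement, with $\nabla^2g\geq0$. For each compact $K\subseteq U$ and $\delta>0$ there is a smooth $\tilde g$ near $K$ with $\nabla^2\tilde g\geq0$ such that $g-\tilde g$ is $\delta$-small near $K$.

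*Proof.* We use induction on $n$, starting from $n=0$. It suffices to find, for each $\epsilon>0$, smooth $g_j\to g$ in $C^1$ near $K$ with
$$-\epsilon\leq\nabla^2g_j\leq\nabla^2g+\epsilon,\tag{1}$$
since we may then add $\epsilon|x|^2$. This is a local question. When such sequences are combined by a fixed partition of unity, the terms involving its derivatives tend to zero.

Near a given point, taken as the origin, $g$ is the sum of an affine function, a strongly convex homogeneous quadratic $C^1$ spline $q$, and a $C^1$ remainder whose Hessian is as small as we like. The remainder may be mollified, so we need only treat $q$.

Near a point $x_1\neq0$, adjacent pieces of $q$ differ by multiples of $\ell^2$, for linear forms $\ell$ vanishing at $x_1$. So in linear coordinates $x=tx_1+x'$ we have there
$$q=at^2+2t\,l(x')+q'(x')=a\big(t+l(x')/a\big)^2+q''(x'),$$
with $a>0$ and $l$ linear. The function $q''$ is $C^1$, and it is convex because its pieces are Schur complements. By induction and locality, there are sequences $q_j\to q$ satisfying (1) on any compact annulus, for any $\epsilon$.

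Finally take a smooth cutoff $0\leq\zeta\leq1$ which is $0$ near the origin and $1$ outside a small ball. By letting it vary slowly with $\log|x|$, we make $|x||\nabla\zeta|+|x|^2|\nabla^2\zeta|$ as small as we like. For large $j$ the Hessian of $\zeta q_j$ is then within $\epsilon$ of $\zeta\nabla^2q_j$. Since $\nabla^2q\geq0$, this gives (1) with $2\epsilon$ in place of $\epsilon$. As the ball shrinks $\zeta q\to q$ in $C^1$, and a diagonal sequence finishes the proof. ∎

We now introduce the periodic functions used to restore convexity. Let $\beta$ have period one, with $\beta(t)=\frac12(t^2-t)+\frac1{12}$ on $[0,1]$. For a slanted integer vector $\nu$ put
$$\beta_\nu(z)=\eta^2\beta(\nu\cdot z/\eta),\qquad S_\nu(z)=\tfrac12(\nu\cdot z)^2-\beta_\nu(z).$$
Then $\beta_\nu$ is $\eta\mathbb Z^k$-periodic in $y$ with mean zero. The function $S_\nu$ is convex and PL, and its gradient jumps by $\eta\nu$ across each hyperplane $\nu\cdot z\in\eta\mathbb Z$.

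Fix a set $\mathcal N$ of slanted integer vectors, including the $y_1$ coordinate vector, such that the matrices $\mu\otimes\mu$ for $\mu\in\mathcal N$ form a basis of the symmetric matrices. Put $S=\sum_{\mu\in\mathcal N}S_\mu$.

**Definition 11 (Models).** A *model* of $r$ on a ball $B$, with *defect* $\kappa$, is a family of PL functions $\Phi$ on $B\times\mathbb R^k$, indexed by $\eta$, such that:

1. the walls of $\Phi$ lie in $\eta\mathcal H$, for a fixed slanted grid $\mathcal H$;
2. $\Phi$ is $\eta\mathbb Z^k$-periodic in $y$, with mean $r(x)$;
3. $\nabla\Phi=(\nabla r,0)+O(\eta)$;
4. $\Phi+\kappa S$ is convex.

Conditions 2 and 3 give $\Phi=r+O(\eta^2)$. Positive combinations of models are models, and their defects combine in the same way.

The existence of good models depends on a statement about quadratics, which we prove by induction along with the next two lemmas. Let $\mathcal G_n$ be the set of marginals $M\phi$, where $\phi(x,t)$ is a lift on $\mathbb R^n\times\mathbb R$, positively homogeneous of degree one, such that $\phi+c|t|$ is convex for some $c\geq0$. The statement is:

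> $(Q_n)$ If $q$ is a convex, homogeneous quadratic, rational $C^1$ spline on $\mathbb R^n$, then $q+\epsilon|x|^2\in\mathcal G_n$ for every $\epsilon>0$.

**Lemma 12 (Local models).** Assume $(Q_n)$. Let $r\in\mathcal S(U)$ satisfy $\nabla^2r\geq-\delta$, where $U\subseteq\mathbb R^n$ and $\delta>0$. Then near each point $r$ has a model of defect $C\delta$, where $C$ depends only on $n$ and $d$.

*Proof.* We have three sources of models.

(a) *Each $s\in\mathcal S(\mathbb R^n)$ has a model of finite defect on the unit ball.* Take a lift $\phi$ from Lemma 6 and put $\Phi=\eta^k\sum_{m\in\mathbb Z^k}\phi(x,y+\eta m)$. Conditions 1 and 2 are clear. Condition 3 is the error bound for Riemann sums of $\nabla\phi$, which is constant on finitely many polytopes. In particular the jumps of $\nabla\Phi$ are $O(\eta)$, so $\Phi+c\sum_\nu S_\nu$ is convex for some fixed $c$ and finitely many $\nu$. Write $\nu\otimes\nu=\sum_\mu c_{\nu\mu}\,\mu\otimes\mu$. Then
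$$S_\nu-\sum_\mu c_{\nu\mu}S_\mu=\sum_\mu c_{\nu\mu}\beta_\mu-\beta_\nu$$
is PL and periodic in $y$, with mean zero and gradient $O(\eta)$. Adding $c$ times each of these functions to $\Phi$ gives a model.

(b) *A quadratic polynomial $p(x)$, with Hessian $\sum_\mu c_\mu\,\mu\otimes\mu$ as a function of $z$, has a model of defect $\max|c_\mu|$.* Take $p-\sum_\mu c_\mu\beta_\mu$.

(c) *Each element of $\mathcal G_n$ has models of arbitrarily small defect on the unit ball.* Let $\phi+c|t|$ be convex. Replacing $\phi$ by $\lambda\phi(x,\lambda t)$, with $\lambda>0$ rational, preserves the marginal and replaces $c$ by $\lambda^2c$. As in (a), $\Phi=\eta\sum_{j\in\mathbb Z}\phi(x,y_1+\eta j)$ satisfies conditions 1–3. Its only downward jumps are on $y_1\in\eta\mathbb Z$, and have size at most $2c\eta$. So it has defect $2c$.

Now fix $x_0\in U$. Translate the walls through $x_0$ to the origin, and let $V\subseteq\mathcal S(\mathbb R^n)$ be the finite-dimensional space of splines with these walls. Let $q\in V$ be the quadratic part of $r(x_0+\cdot)$. By $(Q_n)$ we have $q+\delta|x|^2\in\mathcal G_n$. So by (b) and (c), $q$ has a model of defect $C\delta$ on the unit ball. Applying (a) to a basis of $V$ and its negatives, every element of $V$ close enough to $q$ has a model of defect $(C+1)\delta$.

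Let $\epsilon$ be a small rational, and let $x_1$ be a rational point on all the walls through $x_0$, with $|x_1-x_0|<\epsilon/2$. The function
$$\xi\mapsto\epsilon^{-2}\big(r(x_1+\epsilon\xi)-r(x_1)-\epsilon\nabla r(x_1)\cdot\xi\big)$$
agrees on the unit ball with an element of $V$, which tends to $q$ as $\epsilon\to0$. So for small $\epsilon$ it has such a model $\Phi$. Take $\Phi$ at the scale $\eta/\epsilon$, form $\epsilon^2\Phi((x-x_1)/\epsilon,\,y/\epsilon)$, and restore the affine part. The result is a model of $r$ near $x_0$ with the same defect. ∎

Gluing these models produces an error of order $\eta^3$, which Lemma 8 can remove at a negligible cost in convexity.

**Lemma 13 (Absorption).** Assume $(Q_n)$. Let $U\subseteq\mathbb R^n$ be open, and let $\theta\colon U\to[0,1]$ be smooth with compact support. There is a constant $C$, depending only on $n$, $d$ and $\theta$, with the following property.

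Let $r\in\mathcal S(U)$ be $\delta$-small, and let $K\subseteq U$ be compact with $\theta r=r$ near $K$. Then there are a constant $C'$ and a finite set $\mathcal N'$ of slanted integer vectors such that, for all small $\eta$, some lift $\phi$ satisfies:

1. $\phi$ is supported in $\|y\|<1$, over an $O(\eta)$-neighbourhood of $\operatorname{supp}\theta$;
2. $\phi+C\delta S+C'\eta\sum_{\nu\in\mathcal N'}S_\nu$ is convex;
3. $r-M\phi$ vanishes near $K$ and is $C\delta$-small on $U$.

*Proof.* Fix a smooth probability density $\chi$ supported in $\|y\|<\frac12$, and put $\zeta=\theta(x)\chi(y)$. Cover $\operatorname{supp}\theta$ by finitely many balls carrying models $\Phi_i$ from Lemma 12. Take a subordinate smooth partition of unity $\theta_i$ near $\operatorname{supp}\theta$, and put $\zeta_i=\theta_i\zeta$.

Away from the walls each $\Phi_i$ is affine, so there the Hessian of $\sum_i\zeta_i\Phi_i$ is $A+O(\eta)$, where
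$$A=\nabla\zeta\otimes\nabla r+\nabla r\otimes\nabla\zeta+r\nabla^2\zeta=\sum_{\mu\in\mathcal N}A_\mu\,\mu\otimes\mu.$$
The functions $A_\mu$ are Lipschitz, and $|A_\mu|\leq C\delta$. Note that the partition of unity affects only the $O(\eta)$ term. Put
$$\Psi=\sum_i\zeta_i\Phi_i-\sum_\mu A_\mu\beta_\mu.$$
Let $\mathcal T$ be a periodic triangulation with slanted walls which refines the grids of the $\Phi_i$ and of $\mathcal N$. Let $\phi_1$ be the PL interpolant of $\Psi$ on $\eta\mathcal T$.

*Convexity.* Within distance $O(\eta)$ of a point $z_0$, replacing $A_\mu$ by $A_\mu(z_0)$ changes $\nabla\Psi$ by $O(\eta^2)$. After this replacement the Hessian inside each simplex is $O(\eta)$. Thus $\nabla\Psi$ varies by $O(\eta^2)$ on each simplex, and so
$$\phi_1=\Psi+O(\eta^3),\qquad\nabla\phi_1=\nabla\Psi+O(\eta^2).$$
At a point $z_0$ of a wall, the jump of $\nabla\phi_1$ therefore agrees up to $O(\eta^2)$ with that of the gradient of
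$$\sum_i\zeta_i(z_0)\Phi_i+\sum_\mu A_\mu(z_0)S_\mu.$$
Hence all downward jumps of $\phi_1+C\delta S$ are $O(\eta^2)$.

*The marginal.* The functions $\Phi_i-r$ and $\beta_\mu$ are $O(\eta^2)$, and $\eta\mathbb Z^k$-periodic in $y$ with mean zero. Their integrals against a compactly supported Lipschitz function of $y$ are therefore $O(\eta^3)$. So $M\phi_1=\theta r+O(\eta^3)$.

Up to translation $\mathcal T$ has finitely many hat functions. Hence, on the compact sets concerned, the walls of $r-M\phi_1$ lie in $\eta\mathcal H$ for a fixed grid $\mathcal H$. This spline is $O(\eta^3)$ on a fixed neighbourhood of $K$, where its support lies within $O(\eta)$ of $\operatorname{supp}\theta$. Lemma 8 gives a lift $\phi_2$ with $M\phi_2=r-M\phi_1$ near $K$, such that $\phi_2=O(\eta^3)$ and $\nabla\phi_2=O(\eta^2)$.

Put $\phi=\phi_1+\phi_2$. Then property 1 holds. The downward jumps of $\phi+C\delta S$ are $O(\eta^2)$ and lie on the $\eta$-dilate of a fixed slanted grid, which gives property 2.

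Finally let $e=M\phi-\theta r$, so that $e=O(\eta^3)$. On each simplex of the $\eta$-dilate of a fixed periodic triangulation of $\mathbb R^n$, the function $M\phi$ is a polynomial of degree at most $d$, while $\theta r$ has bounded third derivatives. Compare both with the quadratic Taylor polynomial of $\theta r$. Equivalence of norms on polynomials gives $\nabla e=O(\eta^2)$ and $\nabla^2e=O(\eta)$. So $r-M\phi=(1-\theta)r-e$ is $C\delta$-small. ∎

We can now close the induction.

**Theorem 14 (Convex quadratic splines).** The statement $(Q_n)$ holds for every $n\geq1$. Hence so do the conclusions of Lemmas 12 and 13.

*Proof.* The set $\mathcal G_n$ is a convex cone, invariant under $GL_n(\mathbb Q)$. For rational $a$ the lift
$$\psi_a=|t+a\cdot x|+|t-a\cdot x|-2|t|$$
has marginal $2(a\cdot x)^2$. It follows that $\mathcal G_n$ contains all positive definite quadratic forms. Since $x_+^2=\int(x-|t|)_+\,dt$, the statement $(Q_1)$ holds.

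Let $n\geq2$ and assume $(Q_{n-1})$. We may suppose that $q$ is strongly convex. Fix $\delta>0$. We use the $2n$ affine charts $x_i=\pm1$.

*Step 1: there is $F\in\mathcal G_n$ with $q-F$ $\delta$-small on the unit sphere.* The function $\sqrt q$ is convex and homogeneous of degree one. Apply Lemma 10 to it on a large cube in each chart. Homogenise the approximations to degree one, and combine them by a partition of unity of degree zero. As in Lemma 10, the inequalities (1) persist with an arbitrarily small error. After adding a small multiple of $|x|$ we obtain a positive convex function $g$, homogeneous of degree one and smooth away from $0$, such that $q-g^2$ is $\delta/2$-small on the sphere.

Approximate $g$ by a maximum of rational linear forms $\ell_j$. For distinct small rationals $\epsilon_j$, the function
$$\big(\max_j(\ell_j(x)+\epsilon_jt)-|t|\big)_+$$
is a lift. Its marginal $F_0$ lies in $\mathcal G_n$, and can be made uniformly close to $g^2$ on the sphere.

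Let $\omega$ be a smooth probability density on matrices, supported close to the identity. The operation $F_0\mapsto\int F_0(Tx)\,\omega(T)\,dT$ is continuous from $C^0$ to $C^2$ on the sphere, and changes $g^2$ only slightly in $C^2$. Choosing $\omega$ first and then $F_0$, we make this average $C^2$-close to $g^2$. Its Riemann sums over rational matrices lie in $\mathcal G_n$. They converge uniformly together with their first two derivatives, since the integrands are smooth in $T$, with uniform bounds, off a bounded number of hyperplanes. A fine Riemann sum gives $F$.

*Step 2: removing the remainder.* We remove $r=q-F$ one chart at a time, using Lemma 13 in dimension $n-1$ with $d=2$. For a homogeneous quadratic, smallness on a bounded part of a chart and on the corresponding part of the sphere are equivalent up to a constant.

In the current chart let $U$ be the open cube of radius $5$. Let $\theta$ be $1$ on the cube of radius $2$ and supported in that of radius $3$. Inductively, $r$ vanishes near the cones over the unit cubes of the earlier charts, away from the origin. Let $K$ consist of the current unit cube together with the part of those cones in the closed cube of radius $4$. Then $\theta r=r$ near $K$.

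Let $\phi$ be given by Lemma 13. Let $\hat\phi$ be its homogeneous extension of degree one, taken to be zero on the opposite half-space. Then $r-M\hat\phi$ vanishes near the current cone and all the earlier ones, and its smallness constant has grown by a bounded factor.

On a bounded box, each $S_\nu$ is affine plus a sum of $O(1/\eta)$ terms $\frac\eta2|\nu\cdot z-\eta j|$. So for small $\eta$, property 2 provides rational $a_j$ and weights $c_j\geq0$ such that
$$\hat\phi+\sum_jc_j|t+a_j\cdot x|\ \text{ is convex},\qquad\sum_jc_j|a_j|^2\leq C\delta.$$
Here $C$ depends only on $n$, since the vectors in $\mathcal N'$ contribute $O(\eta)$. The marginal of $\hat\phi+\sum_jc_j\psi_{a_j}$ thus lies in $\mathcal G_n$. Adding a positive definite form gives $M\hat\phi+3C\delta|x|^2\in\mathcal G_n$.

After $2n$ charts the remainder is zero. Summing, we find $q+C''\delta|x|^2\in\mathcal G_n$, with $C''$ depending only on $n$. As $\delta$ was arbitrary, $(Q_n)$ follows. ∎

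## 5 The Converse to Brunn's Theorem

Our polytope will be the region between a convex floor and a concave roof. We first show that a fixed part of the floor can be adjusted to correct any small error in the volume. Put
$$N(y)=(\|y\|-4)_+.$$

**Lemma 15 (Adjustable floor).** Let $D\subseteq\mathbb R^n$ be a full-dimensional polytope, and let $U\supseteq D$ be open. There are $\kappa>0$ and a polynomial $p$ of degree at most $d$ with the following property. For each $\kappa$-small $r\in\mathcal S(U)$ there is a convex PL function $H$ on $D\times\mathbb R^k$, equal to $N$ for $\|y\|\geq5$, with
$$\int\big(H(x,y)-N(y)\big)\,dy=r(x)+p(x)\qquad(x\in D).$$

*Proof.* Call a pair of PL functions $\psi(x,y)$, $h(y)$ a *patch of size $c$* if:

- $\psi$ vanishes for $\|y\|\geq3$, and $\psi+h$ is convex on $D\times\mathbb R^k$;
- $h$ is convex and $c$-Lipschitz for $\|\cdot\|$;
- on $D$, $M\psi$ is a polynomial of degree at most $d$, bounded by $c$.

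We claim that for each slanted integer vector $\nu=(a,b)$ there are patches, of size $C_\nu$ independent of $\eta$, such that $\psi+h-S_\nu$ is convex for $\|y\|\leq1$.

On this region $S_\nu$ is affine plus a sum of $O(1/\eta)$ terms $\eta\max(s_j(x),b\cdot y)$. Here $s_j=\eta j-a\cdot x$ is bounded on $D$ by a fixed integer $\Lambda\geq\sum_l|b_l|$. So it suffices to find one patch over the interval $|s|\leq\Lambda$ for which $\psi+h-\max(s,b\cdot y)$ is convex for $\|y\|\leq1$. The pair
$$h_0=\max\big(b\cdot y,\;\Lambda(\|y\|-2)\big),\qquad\psi_0=(s-h_0)_+$$
has all the properties required, except that $M\psi_0$ need only be a spline. By Lemma 6 there is a compactly supported lift $\psi_1$ with $M\psi_1=-M\psi_0$ on the interval.

For each wall $b'\cdot y=\ell(s)$ of $\psi_1$, choose linear coordinates $y'$ with $y_1'=b'\cdot y$. For large $L$ put
$$h'=\|y'+Le_1\|,\qquad\psi'=(L+\ell(s)-h')_+.$$
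Then $\psi'+h'$ is convex, and equals $L+\max(\ell(s),b'\cdot y)$ near $\operatorname{supp}\psi_1$. Moreover $M\psi'$ is a multiple of $(L+\ell(s))^d$. Adding large multiples of these pairs to $(\psi_1,0)$ gives a pair $(\psi_2,h_2)$ with convex sum, such that $M\psi_2+M\psi_0$ is a polynomial. Replace $y$ by $\lambda y$ in this pair and multiply it by $\lambda^k$. This preserves the marginal, and for large $\lambda$ brings the support inside $\|y\|\leq3$. Now $(\psi_0+\psi_2,h_0+h_2)$ proves the claim.

Fix $\theta$ equal to $1$ near $D$, and apply Lemma 13 to $r$ with $K=D$. Add to $\phi$ the patches for the $S_\nu$, with the coefficients appearing in property 2. For small $\eta$ we obtain $\psi$ and $h$ such that $\psi$ vanishes for $\|y\|\geq3$, the sum $\psi+h$ is convex, and $M\psi=r+J$ on $D$. Here $J$ is a polynomial of degree at most $d$ bounded by $C\kappa$ on $D$, and $h$ is convex and $C\kappa$-Lipschitz. The constant $C$ does not depend on $r$, because $\mathcal N'$ again contributes only $O(\eta)$.

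Choose affine maps $\sigma_1,\dots,\sigma_m\colon D\to[1,2]$ whose $d$-th powers form a basis of the polynomials of degree at most $d$. The pairs $((\sigma_i-\|y\|)_+,\|y\|)$ are patches, with marginals $p_i=2^k\sigma_i^d/d$. Put $\epsilon_0=1/(80m)$ and $p=\epsilon_0\sum_ip_i$. If $\kappa$ is small then $p-J$ is a combination of the $p_i$ with coefficients in $[0,2\epsilon_0]$. Adding the corresponding patches, we may assume that $M\psi=r+p$ and that $h$ is $\frac1{20}$-Lipschitz. We normalise $h(0)=0$.

For $|\tau|\leq\frac14$ let $h_\tau=\max(h+\tau,\|y\|-4)$. This equals $h+\tau$ for $\|y\|\leq\frac72$, and equals $N$ for $\|y\|\geq5$. Since $h_{-1/4}\leq N\leq h_{1/4}$, some $\tau$ gives $\int(h_\tau-N)\,dy=0$. Take $H=\psi+h_\tau$. ∎

We are ready to prove the main theorem.

**Theorem 16 (Converse to Brunn's theorem).** Let $n\geq1$ and $d\geq2$, and let $D\subseteq\mathbb R^n$ be a full-dimensional polytope. Let $f$ be a positive rational $C^1$ spline of degree at most $d$ on a convex open neighbourhood of $D$, with $f^{1/d}$ strongly concave. Then there is a convex polytope $P\subseteq D\times\mathbb R^d$ with
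$$\operatorname{vol}_d(P_x)=f(x)\qquad\text{for all }x\in D.$$

*Proof.* Choose a bounded convex open $U\supseteq D$ whose closure lies in the domain of $f$, and take $\kappa$ and $p$ from Lemma 15. For $\delta>0$ and $\rho\geq0$ put
$$\Gamma(\rho)=\int(\rho-\delta N)_+\,dy=\frac{2^k}{d\,\delta^k}\Big((\rho+4\delta)^d-(4\delta)^d\Big).$$
The equation $\Gamma(\rho(x))=f(x)+\delta p(x)$ has the solution
$$\rho=\Big(\frac{d\,\delta^k}{2^k}\Big)^{1/d}\Big(f+\delta p+\frac{2^k4^d}{d}\,\delta\Big)^{1/d}-4\delta.$$
For small $\delta$, strong concavity of $f^{1/d}$ makes $\rho$ concave near $\overline U$. Also $\rho>2\delta$ there, since $k<d$. Fix such a rational $\delta$.

*The roof.* We construct a concave PL function $u(x,y)$, with $u>\delta$ for $x\in D$ and $\|y\|\leq5$, such that
$$F=\int(u-\delta N)_+\,dy\ \text{ lies in }\mathcal S(U),\qquad F-\Gamma(\rho)\ \text{ is }\delta\kappa\text{-small on }U.\tag{2}$$

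Apply Lemma 10 to $-\rho$ on a compact convex neighbourhood of $\overline U$. This gives a smooth concave $\tilde\rho$ for which $\tilde\rho-\rho$ is as small as we like, in the sense of Definition 9. Since $\Gamma'>0$, the chain rule gives the same for $\Gamma(\tilde\rho)-\Gamma(\rho)$.

Choose a narrow mollifier $\omega$, and then a minimum $\rho_0$ of finitely many rational affine functions which is uniformly close to $\tilde\rho$. Then $\bar\rho=\rho_0*\omega$ is $C^2$-close to $\tilde\rho$ near $\overline U$. So we may assume that $\bar\rho>2\delta$ there, and that $\Gamma(\bar\rho)-\Gamma(\rho)$ is $\delta\kappa/2$-small.

Let $\rho_j$ be finer and finer Riemann sums for $\rho_0*\omega$, with rational nodes and with weights rounded to nonnegative rationals. These are concave PL functions with rational coefficients. They converge to $\bar\rho$ locally uniformly, together with their gradients. Let $v$ be a small rational vector parallel to no wall of $\rho_0$, and put
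$$u(x,y)=\rho_j(x+y_1v).$$
In what follows we let $j\to\infty$ and then $v\to0$. All limits are uniform over $x\in U$.

The convex set $\Omega_x=\{y\mid u>\delta N\}$ tends to the cube of radius $4+\bar\rho(x)/\delta$. This cube has volume $\Gamma'(\bar\rho)$ and surface area $\delta\,\Gamma''(\bar\rho)$. For bounded $y$ we have $u\to\bar\rho(x)$, $\nabla_xu\to\nabla\bar\rho(x)$ and $\nabla_yu\to0$. In particular, over $U$ the walls of $(u-\delta N)_+$ are eventually all slanted, and they are rational. So $F\in\mathcal S(U)$, and $F\to\Gamma(\bar\rho)$ in $C^1$.

Let $e\in\mathbb R^n$ be a unit vector. The distribution $\partial_e^2u$ is a nonpositive measure carried by slanted walls; write $m_x$ for its slice over $x$. Summing the jumps across the walls of $(u-\delta N)_+$ gives, for almost every $x$,
$$\partial_e^2F(x)=m_x(\Omega_x)+\int_{\partial\Omega_x}\frac{(\partial_eu)^2}{|\nabla_y(u-\delta N)|}\,d\mathcal H^{k-1},$$
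where gradients are taken from inside $\Omega_x$. The second term tends to $\Gamma''(\bar\rho)(\partial_e\bar\rho)^2$.

For the first term, enclose $\Omega_x$ in a slightly larger cube $B$, taken from a fixed finite list of cubes with closely spaced radii. Then
$$m_x(\Omega_x)\geq m_x(B)=\partial_e^2\int_Bu\,dy.$$
The right side is a Riemann sum for the convolution of $\omega$ with $\partial_e^2\int_B\rho_0(x+y_1v)\,dy$, a bounded function which is constant on finitely many polyhedra. So as $j\to\infty$ it tends to $\int_B\partial_e^2\bar\rho(x+y_1v)\,dy$, and then as $v\to0$ to $\operatorname{vol}(B)\,\partial_e^2\bar\rho(x)$. Thus
$$\partial_e^2F\geq\Gamma'(\bar\rho)\,\partial_e^2\bar\rho+\Gamma''(\bar\rho)(\partial_e\bar\rho)^2-\epsilon=\partial_e^2\big(\Gamma(\bar\rho)\big)-\epsilon,$$
with $\epsilon$ as small as we like. This proves (2).

*The floor.* The spline $r=(F-f-\delta p)/\delta$ is $\kappa$-small. Take $H$ from Lemma 15 and define
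$$P=\{(x,y,t)\mid x\in D,\ \ \delta H(x,y)\leq t\leq u(x,y)\}.$$
This is a convex polytope in $D\times\mathbb R^d$. For $\|y\|\leq5$ we have $N\leq1$, and $H\leq1$ by convexity, while $u>\delta$. Elsewhere $H=N$. Therefore
$$\operatorname{vol}_d(P_x)=F-\delta\int(H-N)\,dy=F-\delta(r+p)=f.$$
∎

## 6 Examples and Counterexamples

Brunn's inequality and piecewise polynomiality do not suffice on their own. The next result shows that the two regularity assumptions of Theorem 16 exclude real obstructions.

**Theorem 17.** On a small cube about the origin, neither of the following positive functions is the fibre volume of a polytope, in any fibre dimension:

1. the strongly concave rational spline $1-|x|^2-|x_3|(x_1-x_2^2)^2$ on $\mathbb R^3$;
2. the concave polynomial $1-x_2^2-(x_1-x_2^2)^4$ on $\mathbb R^2$.

*Proof.* Write $w=x_1-x_2^2$. In the first case the Hessian is close to $-2$ on both sides of $x_3=0$, and the kink is concave. In the second it is $-12w^2\,\nabla w\otimes\nabla w-(2-8w^3)\,e_2\otimes e_2\leq0$. So the concavity claims hold.

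Suppose that $f$ is one of these functions and that $P$ exists, with fibre dimension $d$. The base has a polyhedral subdivision on whose cells the support function $h(x,\cdot)$ of $P_x$ is affine in $x$ [2]. The normal fan of $P_x$ is constant on the relative interior of each cell, and $h$ is concave in $x$.

In case 1, refine the subdivision so that the plane $x_3=0$ is a union of cells. By the first variation of volume, the jump of $\partial_3f$ across a two-dimensional cell of this plane is $\sum_Gj_G\operatorname{vol}_{d-1}(G)$, summed over the facets $G$ of $P_x$. Here $j_G\leq0$ is the jump of $\partial_3h$ at the unit normal of $G$, and is constant on the cell. So a jump which vanishes at one interior point of the cell vanishes on all of it. But the jump is $-2w^2$, and the parabola $w=0$ meets the interior of some such cell. This is a contradiction.

In case 2 we have $d\geq4$. Choose $x$ on the parabola, interior to a two-dimensional cell. Put $K=P_x$ and $L=P_{x+\epsilon e_1}$ for small $\epsilon>0$. These have the same facet normals, and
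$$\operatorname{vol}\big((1-t)K+tL\big)=f(x)-\epsilon^4t^4.$$
So the mixed volumes $V(K[d-1],L)$ and $V(K[d-2],L[2])$ both equal $\operatorname{vol}K$. This is a case of equality in Minkowski's quadratic inequality
$$V(K[d-1],L)^2\geq V(K[d-2],L[2])\operatorname{vol}K.$$
Bol's theorem [3], [14, §7.6] states that for full-dimensional bodies, equality makes $K$ a $(d-2)$-tangential body of a homothetic copy of $L$. In particular every facet hyperplane of $K$ supports that copy. As the facet normals agree, the copy is $K$ itself. The ratio of homothety is one, because $V(K[d-1],L)=\operatorname{vol}K$. This contradicts $\operatorname{vol}L<\operatorname{vol}K$. ∎

On the other hand, the obstructions known for Minkowski sums do not apply.

**Corollary 18.** Let $g$ be a form of degree $d\geq2$ in $m\geq2$ variables. Suppose that at every nonzero point of $\mathbb R^m_{\geq0}$ it is positive and its Hessian has signature $(1,m-1)$. Then there is a convex polyhedral cone $P\subseteq\mathbb R^m_{\geq0}\times\mathbb R^d$ with $\operatorname{vol}_d(P_x)=g(x)$ for all $x\in\mathbb R^m_{\geq0}$.

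*Proof.* By Euler's identity, the second derivative of $g^{1/d}$ at $x$ in the direction $e$ is a positive multiple of
$$\nabla^2g(e,e)-\frac{\nabla^2g(e,x)^2}{\nabla^2g(x,x)}.$$
By the signature assumption this is negative unless $e$ is parallel to $x$. Apply Theorem 16 on the standard simplex, and take the cone over the resulting polytope. ∎

For example, take $g=\sum_{i<j}x_ix_j+\epsilon\sum_ix_i^2$ in four variables. For small $\epsilon>0$ this is not the area of $x_1K_1+\dots+x_4K_4$ for any plane convex bodies $K_i$; see [16] and [10, Example 2.4]. It is nevertheless the area of a polyhedral family of polygons satisfying $P_{x+x'}\supseteq P_x+P_{x'}$.

## 7 Application: Counting Noise Wires

We close by returning to $\mathbf{LCon}$. Say that a function or channel is *definable* if some positive multiple of it is given by a polyhedral diagram.

**Corollary 19.** Let $D$ be a full-dimensional polytope. Let $f$ be a positive rational $C^1$ spline on a convex open neighbourhood of $D$, with $\log f$ strongly concave.

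1. The function $f1_D$ is definable.
2. If $D\subseteq\mathbb R^a\times\mathbb R^b$, the kernel $(x,A)\mapsto\int_A(f1_D)(x,x')\,dx'$ is definable.
3. Suppose that $f$ is a polynomial. Let $d_0$ be the least integer $d\geq\deg f$ for which $f^{1/d}$ is concave on $D$. Then the least number of noise wires defining $f1_D$ is $d_0$ or $d_0+1$. It is $d_0$ whenever $f^{1/d_0}$ has negative definite Hessian on $D$.

*Proof.* The Hessian of $f^{1/d}$ is a positive multiple of
$$\nabla^2\log f+\tfrac1d\,\nabla\log f\otimes\nabla\log f.\tag{3}$$
For large $d$ this is uniformly negative definite near $D$, so Theorem 16 and Lemma 2 give the first statement. For the second, draw $x'$ uniformly from a large box, copy it, and apply this effect to $x$ and one of the copies.

For the third, Lemma 2 and Brunn's theorem show that at least $d_0$ wires are needed. At $d=d_0+1$ the matrix (3) is a proper convex combination of its value at $d_0$ and of $\nabla^2\log f$. It is therefore negative definite on $D$, and Theorem 16 applies. Under the last hypothesis the theorem applies already at $d_0$. ∎

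**A concept learned from exemplars.** In [17] a concept such as 'banana' is formed by taking the convex hull $B$ of some exemplars and letting membership decay with the Euclidean distance from $B$. Suppose that the exemplars are finitely many rational points of a full-dimensional polytope $D\subseteq\mathbb R^n$, and let $x_0\in B$ be a prototype. For small $\alpha,\gamma>0$ consider
$$\text{banana}(x)=1-\alpha\operatorname{dist}(x,B)^2-\gamma|x-x_0|^2\qquad(x\in D).$$
The squared distance is a convex rational $C^1$ quadratic spline. So this function is positive and strongly concave near $D$, and its square root is strongly concave too. By Theorem 16 it is, up to a scalar, a crisp polyhedral concept with just two hidden uniform dimensions. This holds for any number of exemplars and any dimension $n$.

**Future work.** Rational walls enter our proof through the periodic grids, and we do not know whether they are necessary. It would also be interesting to allow $f$ to vanish on the boundary of $D$, and to find the right condition on kinks in view of Theorem 17. Finally, many different diagrams define the same concept, which raises the question of a complete set of equations for polyhedral diagrams.
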